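\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Efficient Identification of Low-Rank Volterra Series from White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor networks make high-order Volterra models small enough to store, but the usual algorithms for fitting them carry no guarantee of finding the system. We introduce the Trace Lifting algorithm and prove such a guarantee. Consider a system with $p$ inputs, memory $M$ and degree $d$ whose symmetric kernels have tensor train ranks at most $r$, and let $n=pM$. The algorithm identifies every such system to error $\eps$ from $(2^dr/\eps)^{O(1)}\,n\log n$ noisy output samples, in $(2^dr/\eps)^{O(1)}\,n^2\log^2n$ operations. The exponents of $n$, $r$ and $1/\eps$ do not depend on the degree, and no positivity, separation, conditioning or initialization is assumed. The input is one record of white Gaussian noise whose power steps through $2d+1$ preset levels. For a single kernel one level suffices, so every low-rank symmetric tensor can be recovered from Gaussian rank-one measurements at the same cost. The proof uses the Wiener kernels of the squared residual, which form a chain of partial traces leading from the observable error power to the missing part of the system. We also show that exponential dependence on $d$ is unavoidable. For statistical query algorithms, the result fails if only one power level is available or if the low-rank tensor need not be symmetric.
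\end{abstract}

\section{Introduction}

The Volterra series is a standard model for nonlinear systems with fading memory \cite{boydchua}, and white Gaussian noise is the classical signal for measuring its kernels \cite{leeschetzen}. A system with $p$ inputs and memory $M$ depends on $n=pM$ lagged values, so a model of degree $d$ has on the order of $n^d$ coefficients. Least squares and cross-correlation pay for all of them.

The Tensor Train (TT) format \cite{oseledets} removes this cost from the representation. Batselier, Chen and Wong \cite{batselier} fit such models by alternating schemes, including MVMALS. Khoshnan, Petritsch and Bagley \cite{tha} point out that the cost of MVMALS grows as $p^6$. They propose Tensor Head Averaging (THA), which combines models trained on small subsets of the inputs, and they bound its distance to an MVMALS model in terms of the fitted parameters. That reference model is itself only a local solution. The underlying question is thus left open: if the kernels have low rank, can they be found from white noise at a cost whose exponent does not grow with the degree?

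Rank two already shows the difficulty. For orthonormal $w_1,w_2\in\R^n$, the polynomial $\mathrm{Re}\,\ip{w_1+\mathrm{i}w_2}{x}^d$ is uncorrelated with every polynomial of lower degree. Cancellations of this kind underlie the $n^{\Omega(d)}$ lower bounds for methods that only correlate the output with functions of the input \cite{dkkz,dls}.

Learning theory provides partial answers. Chen and Meka \cite{chenmeka} learn any nondegenerate polynomial of $r$ linear forms from a nearly linear number of noiseless samples. Their class is larger than ours and their dependence on the accuracy is better, but their running time has a factor $r^{O(d)}$ and a further nonexplicit dependence on $r$ and $d$. K{\i}z{\i}lda\u{g} \cite{kizildag} shows that, for fixed $d$, $O(nr)$ measurements determine a sum of $r$ powers of linear forms. That estimator is intractable, and efficient methods and noise are left as open directions. Implicit moment methods, introduced by Liu and Li \cite{liuli} and developed by Diakonikolas and Kane \cite{dk}, are polynomial in $n$ and $r$, and they have recently led to a fully polynomial algorithm for positive sums of ReLUs \cite{ddwz}. They require positive weights, which exclude the cancellations above. For sums of general polynomial ridge functions under standard Gaussian input, Oko et al.\ \cite{oko} prove that the exponent of any statistical query algorithm must grow with the degree.

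We show that a preset variation of the input power removes this barrier for all low-rank symmetric kernels. Our algorithm, Trace Lifting, works with the square of the prediction residual. If the residual is homogeneous, each even-order Wiener kernel of its square is a rescaled partial trace of the next. The lowest is the error power, which cannot cancel. The highest is built from the kernel that the model is missing. Low rank lets us carry the trace from one end of this chain to the other inside a small subspace. Our contributions are the following.

\begin{enumerate}
\item \textbf{Global Identification Guarantee:} Every system whose symmetric kernels have TT-ranks at most $r$ is identified from $(2^dr/\eps)^{O(1)}n\log n$ output samples, and the estimated kernels again have TT-ranks at most $r$ (Theorem~\ref{thm:main}). To our knowledge, no worst-case algorithm with degree-independent exponents in both $n$ and $r$ was known, even for signed sums of $r$ powers of linear forms.
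\item \textbf{Trace Lifting:} From any inaccurate model we compute a direction of improvement (Theorems~\ref{thm:lift} and~\ref{thm:sep}), so the iteration cannot stall at a local solution.
\item \textbf{Computational Complexity:} The whole identification takes time nearly quadratic in $p$.
\item \textbf{Limits:} The factor $2^{\Theta(d)}$ is necessary (Proposition~\ref{prop:exp}). For statistical query algorithms, so are the variation in power and the symmetry of the low-rank tensor (Theorem~\ref{thm:sq}).
\end{enumerate}

Several ingredients come from earlier work. Separating orders by varying the input amplitude is established practice \cite{boydtangchua,orcioni}. Andoni et al.\ \cite{apvz} use squared outputs to learn sparse polynomials. Growing a tensor subspace one mode at a time is the device of \cite{liuli,dk}, where positivity ensures that the next moment tensor lies in the enlarged subspace. That containment can fail for our indefinite matrices, and we preserve only a trace. Our rounding step is an alternating linear sweep \cite{holtz}, and Theorem~\ref{thm:sq} builds on the superorthogonal polynomials of \cite{oko}.

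Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:alg} defines the algorithm and states its cost. Section~\ref{sec:bounds} gives the error bounds, and Section~\ref{sec:limits} the lower bounds. Complete proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}

\subsection{MIMO Volterra Series and Tensor Networks}

For a tensor $B\in(\R^n)^{\otimes k}$, we write $\|B\|$ for the Frobenius norm, $\Sym B$ for the average over permutations of the modes, and $\tr B$ for the contraction of the last two modes with each other. The $i$-th \emph{unfolding} of $B$ is the matrix whose rows are indexed by the first $i$ modes. The ranks of the unfoldings are the \emph{TT-ranks}. A tensor with TT-ranks at most $\rho$ is stored as a product of $k$ cores of size at most $\rho\times n\times\rho$ \cite{oseledets}. The spectral norm is $\|\cdot\|_\op$, and $\sigma_i$ is the $i$-th largest singular value.

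The outputs of a MIMO system can be identified separately from the same record, so we treat one output. With inputs $u(t)\in\R^p$, the system is
\[
y(t)=f\big(u(t),\dots,u(t-M+1)\big)+e(t),\qquad f=\sum_{j=0}^df_j,\qquad f_j(x)=\ip{T_j}{x^{\otimes j}},
\]
where $d\ge1$ and $T_j\in(\R^n)^{\otimes j}$ is the unique symmetric kernel of order $j$.

\begin{assumption}[Low Rank]\label{ass:rank}
Every $T_j$ has TT-ranks at most $r$, where $r\ge1$.
\end{assumption}

This covers every parallel Wiener system $\sum_{i\le r}\varphi_i(\ip{w_i}{x})$ with arbitrary filters $w_i$ and polynomials $\varphi_i$ of degree at most $d$. In \cite{batselier,tha} the system is written as $\ip{\mathcal B}{(1,x)^{\otimes d}}$. If $\mathcal B$ is symmetric with TT-ranks at most $r$, the assumption holds because each $T_j$ is a multiple of a subtensor of $\mathcal B$. A nonsymmetric $\mathcal B$ with TT-ranks at most $\rho$ is a sum of $\rho^{d-1}$ elementary tensors, so the assumption holds with $r=2^d\rho^{d-1}$.

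\begin{assumption}[Experiment]\label{ass:data}
Let $a_s=\frac12+\frac{s}{4d}$ for $s=0,\dots,2d$. The record has $2d+1$ segments of length $NM$, and in segment $s$ the inputs are independent $\mathcal N(0,a_s^2I_p)$ vectors. The noise is independent of the input and independent over time. It is identically distributed within each segment, with $\E e=0$ and $\E e^4\le3$. The output is scaled so that $\E f(a_sx)^2\le1$ for every $s$, where $x\sim\mathcal N(0,I_n)$.
\end{assumption}

We keep every $M$-th output. Segment $s$ then supplies $N$ independent samples $(x,y)$ with $x\sim\mathcal N(0,I_n)$ and $y=f(a_sx)+e$.

Put $\Lambda=2^dr$. We write $X\lesssim Y$ when $X\le\Lambda^CY$ for an absolute constant $C$. This notation never hides a dependence on $n$ or $\eps$. By Lagrange interpolation, the coefficient of $a^m$ in a polynomial $q(a)$ of degree at most $2d$ equals
\begin{equation}\label{eq:interp}
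\sum_{s=0}^{2d}\lambda_{m,s}\,q(a_s),\qquad\text{where }|\lambda_{m,s}|\le\frac{2^{2d}(4d)^{2d}}{s!\,(2d-s)!}\le22^{2d}.
\end{equation}

\subsection{Wiener Kernels}

Let $x,v$ be independent standard Gaussian vectors in $\R^n$, and let $z=x+\mathrm{i}v$. The pairing $\ip{\cdot}{\cdot}$ is bilinear, and $\|g\|_q$ is the $L^q$ norm. The Hermite tensors and the \emph{Wiener kernels} of a function $g$ are
\[
H_k(x)=\frac{\E_v\,z^{\otimes k}}{\sqrt{k!}},\qquad W_k[g]=\E\big[g(x)H_k(x)\big].
\]
We use four standard facts about polynomials in Gaussian variables \cite{janson,np}.

\begin{enumerate}
\item[(W1)] We have $g=\sum_k\ip{W_k[g]}{H_k}$ and $\|g\|_2^2=\sum_k\|W_k[g]\|^2$. For any $B$ of order $k$, the polynomial $\ip{B}{H_k}$ has kernel $\Sym B$ in order $k$ and zero in other orders. Also $\E|\ip{B}{z^{\otimes k}}|^2=2^kk!\,\|\Sym B\|^2$.
\item[(W2)] With $b_k=\sqrt{(k+1)(k+2)}$, we have $W_k[x\cdot\nabla g]=kW_k[g]+b_k\tr W_{k+2}[g]$. This holds because $x\cdot\nabla$ is the number operator plus the Laplacian.
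\item[(W3)] Let $X,X'$ be symmetric of orders $a,b$, and let $X\otimes_cX'$ be their contraction over $c$ pairs of modes. Then
\[
\ip{X}{H_a}\ip{X'}{H_b}=\sum_{c=0}^{\min(a,b)}\sqrt{\tbinom ac\tbinom bc\tbinom{a+b-2c}{a-c}}\;\ip{X\otimes_cX'}{H_{a+b-2c}}.
\]
\item[(W4)] If $g$ has degree at most $k$ and $q\ge2$, then $\|g\|_q\le(q-1)^{k/2}\|g\|_2$.
\end{enumerate}

Call $(j,k)$ a \emph{block} if $0\le k\le j\le d$ and $j-k$ is even. Our unknown is the family $W=(W_{j,k})$ with $W_{j,k}=W_k[f_j]$, indexed by blocks. By parity, $f_j$ has no other kernels. The norm of a family is the root of the sum of its squared Frobenius norms, so \eqref{eq:interp} gives $\|W\|^2=\sum_j\|f_j\|_2^2\le2^{O(d)}$. Euler's identity $x\cdot\nabla f_j=jf_j$ and (W2) give
\begin{equation}\label{eq:euler}
(j-k)W_{j,k}=b_k\tr W_{j,k+2}.
\end{equation}
Moreover $W_{j,j}=\sqrt{j!}\,T_j$. Contracting the last two modes does not increase TT-ranks, so every $W_{j,k}$ has TT-ranks at most $r$.

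\section{The Trace Lifting Algorithm}
\label{sec:alg}

\subsection{Model Construction and Prediction}

A \emph{model} is a family $A=(A_{j,k})$, indexed by blocks, in which $A_{j,k}$ has order $k$ and TT-ranks at most $r$. These tensors need not be symmetric. We write
\[
\Delta=W-A,\qquad h_j=\sum_k\ip{A_{j,k}}{H_k},\qquad g_j=f_j-h_j.
\]
The prediction for the input $ax$ is $\sum_ja^jh_j(x)$. It is the mean over $v$ of
\begin{equation}\label{eq:head}
\widehat h(a,x,v)=\mathrm{Re}\sum_{j,k}\frac{a^j}{\sqrt{k!}}\ip{A_{j,k}}{(x+\mathrm{i}v)^{\otimes k}},
\end{equation}
which is evaluated by ordinary TT contractions. All models in the analysis satisfy $\|A\|\le2\|W\|$. By (W1), averaging $K$ independent copies of \eqref{eq:head} then reproduces the prediction with mean squared error $2^{O(d)}/K$ for $|a|\le1$.

\subsection{Defects and Lifted Projectors}

The true family $W$ is symmetric and satisfies \eqref{eq:euler}. We measure how far a model is from these properties.

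\begin{definition}[Defects]
Let $\tau_i$ exchange modes $i$ and $i+1$. The \emph{symmetry defects} of $A$ are the tensors $A_{j,k}-\tau_iA_{j,k}$ for $1\le i<k$. Its \emph{trace defects} are
\[
D_{j,k}=b_k\tr A_{j,k+2}-(j-k)A_{j,k},\qquad k\le j-2.
\]
\end{definition}

A large defect gives a way to improve the model. A model with no defects, such as $A=0$, can still be wrong, and for this case we use the squared residual
\[
\Big(\sum_ja^jg_j\Big)^2=\sum_{m=0}^{2d}a^mG_m,\qquad G_m=\sum_{i+j=m}g_ig_j.
\]

\begin{definition}[Residual Chain]
For $0\le k\le m\le d$, let
\[
S_{m,k}=c_{m,k}\,W_{2k}[G_{2m}],\qquad c_{m,k}=2^{-k}\tbinom{2k}{k}^{1/2}\tbinom mk^{-1}\le1.
\]
We view $S_{m,k}$ as an $n^k\times n^k$ matrix. In particular, $S_{m,0}=\E G_{2m}$.
\end{definition}

These matrices are too large to estimate, so we only estimate their compressions to small subspaces. For a square matrix $\widehat F$, the routine $\textsc{Capture}(\widehat F,\rho)$ returns an orthogonal projector $P$ of rank at most $\rho$ with
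\begin{equation}\label{eq:capture}
\|(I-P)\widehat F\|_\op\le2\sigma_{\rho+1}(\widehat F).
\end{equation}
A singular value decomposition achieves this, and Appendix~\ref{app:cost} gives a faster method.

\subsection{Pseudocode for the Trace Lifting Algorithm}

Algorithm~\ref{alg:tl} proceeds in rounds. Each round lists \emph{candidates}, which are unit tensors $B$ in TT format, each attached to a block $(j,k)$. The \emph{score} of a candidate is $\ip{\Delta_{j,k}}{B}$. The model moves along a candidate with a large score, and \textsc{Round} (Lemma~\ref{lem:round}) restores the rank bound. For accuracy $\eps$ and failure probability $\beta$, the parameters are
\[
R=4^{d+1}(d+1)^3r^2,\qquad\delta=\frac{\eps^2}{\Lambda^{C_1}},\qquad\gamma=\frac{\delta}{\Lambda^{C_2}},\qquad\eta=\frac{\gamma}{8d},\qquad L=\big\lceil(\Lambda/\eps)^{C_3}\log(1/\beta)\big\rceil,
\]
where $C_1,C_2,C_3$ are large absolute constants, chosen in this order.

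\begin{algorithm}[ht]
\caption{Trace Lifting}\label{alg:tl}
\begin{algorithmic}[1]
\Function{Lift}{$A,m$}
  \State $\Pi_0\gets1$
  \For{$k=0$ to $m-1$}
    \State Estimate the compression $F_k$ of $S_{m,k+1}$ to $\ran(\Pi_k)\otimes\R^n$, with spectral error $\le\eta$
    \State $\Pi_{k+1}\gets\textsc{Capture}(\widehat F_k,R)$ \Comment{A projector on $(\R^n)^{\otimes(k+1)}$}
  \EndFor
  \State \Return $\Pi_m$ \Comment{Viewed as a tensor of order $2m$}
\EndFunction
\Statex
\Function{Candidates}{$A$}
  \State List each symmetry defect $A_{j,k}-\tau_iA_{j,k}$ for block $(j,k)$
  \For{each trace defect $D_{j,k}\ne0$, with $\bar D=D_{j,k}/\|D_{j,k}\|$}
    \State Estimate the $n\times n$ matrix $F=\Delta_{j,k+2}(\bar D,\cdot,\cdot)$, with spectral error $\le\eta$
    \State List $\bar D$ for block $(j,k)$, and $\bar D\otimes\textsc{Capture}(\widehat F,2r)$ for block $(j,k+2)$
  \EndFor
  \For{$m=0$ to $d$}
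    \State $\Pi\gets\textsc{Lift}(A,m)$
    \For{each $J\subseteq\{1,\dots,2m\}$ with $|J|\le d$, repeated $L$ times}
      \State Contract the modes of $\Pi$ outside $J$ with independent standard Gaussian vectors
      \State List the result for block $(|J|,|J|)$
    \EndFor
  \EndFor
  \State \Return the nonzero listed tensors, scaled to unit norm
\EndFunction
\Statex
\Function{Identify}{$d,r,\eps,\beta$}
  \State $A\gets0$
  \Loop
    \State Estimate the score of every $B\in\textsc{Candidates}(A)$ by $\widehat c_B$, with error $\le\eta$
    \If{all $|\widehat c_B|<3\gamma/4$} \Return $A$ \EndIf
    \State Choose $B$ with $|\widehat c_B|\ge3\gamma/4$, and let $(j,k)$ be its block
    \State $A_{j,k}\gets\textsc{Round}(A_{j,k}+\widehat c_BB)$
  \EndLoop
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Computational Complexity Analysis}

Every tensor train formed by the algorithm has ranks $\lesssim1$, and every estimated matrix has side length $\lesssim n$. There are $(\Lambda/\eps)^{O(1)}$ rounds. Counting real arithmetic operations and Gaussian draws, Appendix~\ref{app:cost} bounds the total cost by
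\begin{equation}\label{eq:cost}
(2^dr/\eps)^{O(1)}\,(pM)^2\log^2(pM/\beta).
\end{equation}
For comparison, the bound in \cite{tha} for a single MVMALS sweep grows as $(pM)^6$. The cost \eqref{eq:cost} remains polynomial when $d$ is as large as $O(\log n)$.

\section{Finite-Sample Error Bounds}
\label{sec:bounds}

In this section Assumptions~\ref{ass:rank} and~\ref{ass:data} hold, $\eps,\beta\in(0,\frac12)$, and $A$ is a model with $\|A\|\le2\|W\|$. We say that the subroutines \emph{succeed} if every estimate has its stated accuracy and every call to \textsc{Capture} satisfies \eqref{eq:capture}.

\subsection{Estimation and Rounding}

The algorithm uses the data only through the following lemma.

\begin{lemma}[Estimation]\label{lem:est}
Let $X$ be one of the tensors $W_{j,k}$, or one of the tensors $S_{m,k}$ with $k\ge1$. Let $B$ be a fixed unit tensor whose order is that of $X$ minus $c$, where $c\in\{0,1,2\}$. For $\eta',\beta'\in(0,\frac12)$, the scalar, vector or matrix $X(B)$ obtained by contracting $X$ with $B$ can be estimated with spectral error at most $\eta'$, with probability at least $1-\beta'$, from $(\Lambda/\eta')^{O(1)}n\log(n/\beta')$ samples.
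\end{lemma}

Ordinary TT truncation could undo the progress of a round. Truncating with the help of the data costs only an arbitrarily small additive error.

\begin{lemma}[Rounding]\label{lem:round}
Given a tensor $B$ of order $k$ with TT-ranks $\lesssim1$, the routine \textsc{Round} for block $(j,k)$ makes $\lesssim1$ estimates with error tolerance $\gtrsim\eta$. If they succeed, it returns a tensor $B'$ with TT-ranks at most $r$ and
\[
\|W_{j,k}-B'\|^2\le\|W_{j,k}-B\|^2+4d\eta^2.
\]
\end{lemma}

\subsection{The Squared Residual}

When the defects are small, the residual chain inherits the structure of the true system.

\begin{lemma}[Structure of the Chain]\label{lem:chain}
If all defects of $A$ have norm at most $\delta$, then $\|A-\Sym A\|\lesssim\delta$, and for $0\le k<m\le d$,
\[
\|\tr S_{m,k+1}-S_{m,k}\|\lesssim\delta,\qquad\sigma_{R+1}(S_{m,k+1})\lesssim\delta.
\]
\end{lemma}

\begin{theorem}[Trace Lifting]\label{thm:lift}
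If all defects have norm at most $\delta$ and the subroutines succeed, then $\textsc{Lift}(A,m)$ returns a projector $\Pi_m$ of rank at most $R$ with
\[
\big|\ip{\Pi_m}{S_{m,m}}-\E G_{2m}\big|\lesssim\delta.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
By the partial trace relation, replacing $\Pi_k$ with $\Pi_k\otimes I$ moves one step up the chain and nearly preserves the pairing. This multiplies the rank by $n$. By the singular value bound, the rank can be cut back to $R$ with almost no loss of trace. The errors add over the $m$ steps. See Appendix~\ref{app:lift}.
\end{proof}

\begin{theorem}[Existence of a Descent Direction]\label{thm:sep}
Suppose that $\|W-A\|>\eps$ and the subroutines succeed. With probability at least $1-\exp(-9^{-d}L/8)$ over the random contractions, some candidate has a score of absolute value at least $\gamma$.
\end{theorem}

\begin{proof}[Proof Sketch]
A large defect yields such a candidate because $W$ has no defects. Otherwise some $\E G_{2m}$ is large, so $\ip{\Pi_m}{S_{m,m}}$ is large. The tensor $S_{m,m}$ is a sum of products of two kernel errors, and $\|\Pi_m\|\le\sqrt R$. A random contraction removes one factor and leaves a tensor correlated with the other. See Appendix~\ref{app:sep}.
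\end{proof}

\subsection{Main Result: Global Identification}

\begin{theorem}[Identification of Low-Rank Volterra Systems]\label{thm:main}
There is an absolute constant $C$ such that the following holds under Assumptions~\ref{ass:rank} and~\ref{ass:data}. If
\[
N\ge(2^dr/\eps)^C\,n\log(n/\beta),
\]
then, with probability at least $1-\beta$, Algorithm~\ref{alg:tl} stops within the operation count \eqref{eq:cost} and returns a model with $\|W-A\|\le\eps$. In particular, the kernels $\widehat T_j=A_{j,j}/\sqrt{j!}$ have TT-ranks at most $r$, and
\[
\underbrace{\sum_{j=0}^dj!\,\|\widehat T_j-T_j\|^2}_{\textbf{Kernel Error}}\le\eps^2,\qquad\qquad\underbrace{\sum_{j=0}^d\|h_j-f_j\|_2^2}_{\textbf{Prediction Error}}\le\eps^2.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Each update lowers $\|W-A\|^2$ by at least $\gamma^2/8$, even after rounding. By Theorem~\ref{thm:sep}, the algorithm does not stop while $\|W-A\|>\eps$. See Appendix~\ref{app:main}.
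\end{proof}

Thus $\sum_ja^jh_j(x)$ predicts $f(ax)$ with root mean squared error at most $\sqrt{d+1}\,\eps$ at every amplitude $|a|\le1$. The record length $(2d+1)NM$ is nearly linear in $p$. Since a parallel Wiener system is a one-hidden-layer polynomial network, the theorem also learns such networks with arbitrary signs and hidden weights, at a cost polynomial in the width.

\begin{corollary}[Recovery from Gaussian Rank-One Measurements]\label{cor:single}
Let $T$ be a symmetric tensor of order $d$ with TT-ranks at most $r$, for example any signed sum of $r$ tensor powers. Suppose we observe independent samples $y=\ip{T}{x^{\otimes d}}+e$ with $x\sim\mathcal N(0,I_n)$, where $\E\ip{T}{x^{\otimes d}}^2\le1$ and the noise is as in Assumption~\ref{ass:data}. Then the conclusions of Theorem~\ref{thm:main} are obtained from $(2^dr/\eps)^{O(1)}n\log(n/\beta)$ samples.
\end{corollary}

\begin{proof}
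Split the samples into $2d+1$ groups and multiply the outputs in group $s$ by $a_s^d$. By homogeneity, the result has the form supplied by Assumption~\ref{ass:data}.
\end{proof}

\section{Limits of Efficient Identification}
\label{sec:limits}

The exponential dependence on the degree is forced by the experiment, regardless of computation.

\begin{proposition}[Exponential Record Length]\label{prop:exp}
Under Assumptions~\ref{ass:rank} and~\ref{ass:data} with $r=1$, any estimator that achieves $\|h-f\|_2\le\frac12$ with probability at least $\frac23$ for all systems needs a record of length $\Omega(\exp(d/8))$.
\end{proposition}

A \emph{statistical query} algorithm chooses an available amplitude and a function $q(x,y)$ with values in $[-1,1]$, and receives $\E q(x,y)$ up to an adversarial error bounded by a given tolerance. The estimates in Lemma~\ref{lem:est} are means of truncated variables. Trace Lifting can therefore be run in this model, with the number of queries and the inverse tolerance bounded by $(2^drn/\eps)^{O(1)}$. Neither of the following extensions admits such a bound, even with $2^d$ replaced by an arbitrary function of $d$.

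\begin{theorem}[Power Levels and Symmetry Are Needed]\label{thm:sq}
For every integer $\kappa\ge1$ there is a degree $d$ such that the following holds for all large $n$. With standard Gaussian noise and output power at most $1$, any statistical query algorithm of tolerance $n^{-\kappa}$ that achieves $\|h-f\|_2\le1/(4n)$ with probability at least $\frac23$ needs $\exp(\Omega(\sqrt n))$ queries in each of these settings:
\begin{enumerate}
\item[(a)] Assumption~\ref{ass:rank} holds with $r=1$, but only the amplitude $a=1$ is available.
\item[(b)] All amplitudes in $(0,1]$ are available, and $f(x)=\ip{\mathcal B}{x^{\otimes d}}$ for a tensor $\mathcal B$ with TT-ranks at most $dn$ that need not be symmetric.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Part (a) is a variant of the lower bound of Oko et al.\ \cite{oko}. One chooses a polynomial $\varphi$ whose first several powers are uncorrelated with all polynomials of low degree. In the weak signal $\varphi(\ip wx)/n$, the noise hides the remaining powers. For part (b), we carry out the construction on the sphere and homogenize it with powers of $\|x\|^2$. These powers have small TT-ranks as nonsymmetric tensors, and the amplitude now only rescales the signal. See Appendix~\ref{app:lower}.
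\end{proof}

\section{Conclusion}

Low rank of the symmetric kernels is enough for efficient identification from white noise at varying power. The number of samples is nearly linear in the input dimension, the running time is nearly quadratic, and both are polynomial in the rank with an exponent independent of the degree. In contrast, Theorem~\ref{thm:sq} shows that a small nonsymmetric tensor train does not guarantee efficient identification by statistical queries.

The constant $C$ in Theorem~\ref{thm:main} has not been optimized, and we make no claim about practical running times. Natural next questions are the optimal powers of $r$ and $1/\eps$, and whether lifted projectors can serve as restart directions for alternating schemes on measured data.

\appendix

\section{Full Proofs and Derivations}

\subsection{Proof of Lemma~\ref{lem:est}}

\begin{proof}
Choose $s$ uniformly from $\{0,\dots,2d\}$ and take an unused sample $(x,y)$ from segment $s$. For $X=W_{j,k}$, set $\xi=(2d+1)\lambda_{j,s}\,y$. Then $\E[\xi\mid x]=f_j(x)$ by \eqref{eq:interp}. For $X=S_{m,k}$, draw independent standard Gaussian vectors $v',v''$ and set
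\[
\xi=(2d+1)\,c_{m,k}\,\lambda_{2m,s}\big(y-\widehat h(a_s,x,v')\big)\big(y-\widehat h(a_s,x,v'')\big).
\]
Then $\E[\xi\mid x]$ equals $c_{m,k}G_{2m}(x)$ plus a constant coming from the noise variances. A constant does not affect kernels of positive order. In both cases $\|\xi\|_2\lesssim1$, by \eqref{eq:interp}, (W1), (W4) and the bound on $\E e^4$.

Let $\ell\le2d$ be the order of $X$. With a fresh $v$, put $z=x+\mathrm{i}v$ and $\psi=\ip{B}{z^{\otimes(\ell-c)}}/\sqrt{\ell!}$. Then
\[
X(B)=\E[\xi\psi\,z^{\otimes c}],
\]
and $\|\psi\|_8\lesssim1$ by (W1) and (W4). For $\theta\ge1$, let $\mathcal G$ be the event that $|\xi|\le\theta$, $|\psi|\le\theta$ and $\|z\|^2\le\theta n$. Markov's inequality gives $\Pr(\mathcal G^c)\lesssim1/\theta$. Set $Z=\xi\psi z^{\otimes c}\mathbf 1_{\mathcal G}$. For unit vectors $u_1,\dots,u_c$, H\"older's inequality gives
\[
\big|\ip{X(B)-\E Z}{u_1\otimes\dots\otimes u_c}\big|\le\|\xi\|_2\,\|\psi\|_8\,\Pr(\mathcal G^c)^{1/8}\prod_{i\le c}\|\ip{z}{u_i}\|_8\lesssim\theta^{-1/8}.
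\]
A choice $\theta=(\Lambda/\eta')^{O(1)}$ therefore makes the spectral bias at most $\eta'/2$.

Since $\E zz^*=2I$, each of $\|Z\|_\op$, $\|\E ZZ^*\|_\op$ and $\|\E Z^*Z\|_\op$ is at most $b=2\theta^5n$. Under these bounds, the matrix Bernstein inequality \cite[Theorem 1.6]{tropp} states that the mean of $N'$ independent copies is within $\eta'/2$ of $\E Z$, except with probability $2n\exp(-\Omega(N'\eta'^2/b))$. We output the real part of this mean. The target is real, so taking the real part does not increase the error.
\end{proof}

This covers all estimates in Algorithm~\ref{alg:tl}. Contractions of $A$ are computed exactly, so contractions of $\Delta$ reduce to those of $W$. If $(U_\alpha)$ is an orthonormal basis of $\ran(\Pi_k)$, symmetry shows that $F_k$ consists of the $n\times n$ submatrices $S_{m,k+1}(U_\alpha\otimes U_{\alpha'})$. It suffices to estimate each of them with error $\eta/R$.

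\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
For $k=0$, return $B$. Otherwise write $X=W_{j,k}$. Orthogonalizing the cores of $B$ from the right gives orthonormal bases of spaces $\mathcal R_i\subseteq(\R^n)^{\otimes(k-i)}$ of dimension $\lesssim1$, with
\[
\mathcal R_k=\R,\qquad\mathcal R_i\subseteq\R^n\otimes\mathcal R_{i+1},\qquad B\in\R^n\otimes\mathcal R_1.
\]
Set $\mathcal L_0=\R$. For $i=1,\dots,k$, let $X_i$ be the orthogonal projection of $X$ onto $\mathcal L_{i-1}\otimes\R^n\otimes\mathcal R_i$. Since $X$ is symmetric, $\lesssim1$ vector estimates from Lemma~\ref{lem:est} give a tensor $\widehat X_i$ in this space with $\|\widehat X_i-X_i\|\le\eta$. View $\widehat X_i$ as a matrix with rows indexed by $\mathcal L_{i-1}\otimes\R^n$, and let $\mathcal L_i$ be the span of its leading left singular vectors, at most $r$ in number. Return $B'=\widehat X_k$. The nesting $\mathcal L_i\subseteq\mathcal L_{i-1}\otimes\R^n$ represents $B'$ with TT-ranks at most $r$.

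The matrix $X_i$ is a compression of the $i$-th unfolding of $X$, so its rank is at most $r$. Let $Q_i$ project onto $\mathcal L_i$. The Eckart--Young theorem gives $\|(I-Q_i)\widehat X_i\|\le\eta$, and hence $\|(I-Q_i)X_i\|\le2\eta$. Now $Q_iX_i$ is the projection of $X$ onto $\mathcal L_i\otimes\mathcal R_i$, which lies inside the space defining $X_{i+1}$. Thus $\|X_{i+1}\|^2\ge\|X_i\|^2-4\eta^2$, and
\[
\|X-B'\|^2\le\|X\|^2-\|X_k\|^2+\eta^2\le\|X\|^2-\|X_1\|^2+4k\eta^2\le\|X-B\|^2+4k\eta^2.
\]
The last step uses $B\in\R^n\otimes\mathcal R_1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}

Let $V\subseteq\R^n$ be the span of all mode fibers of all tensors $W_{j,k}$ and $A_{j,k}$. A TT core contributes at most $r^2$ dimensions, so $\nu=\dim V\lesssim1$. Each $g_j$ depends only on the projection of $x$ onto $V$. Hence the tensors $S_{m,k}$ also lie in tensor powers of $V$. Any tensor $X$ in such a power satisfies $\|\tr X\|\le\sqrt\nu\,\|X\|$. The space $V$ is used only in the analysis.

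\begin{proof}
Every permutation of at most $d$ modes is a product of at most $d^2$ adjacent exchanges. The triangle inequality gives $\|A_{j,k}-\Sym A_{j,k}\|\le d^2\delta$, which proves the first claim. Note that $W_k[g_j]=W_{j,k}-\Sym A_{j,k}$ and $\|g_j\|_2\lesssim1$.

\emph{Partial traces.} Put $q_j=x\cdot\nabla g_j-jg_j$. By (W2) and \eqref{eq:euler}, the only possibly nonzero kernels of $q_j$ are
\[
W_k[q_j]=-b_k\tr\Sym A_{j,k+2}+(j-k)\Sym A_{j,k}
\]
for blocks with $k\le j-2$. By the first claim and the bound on traces in $V$, this differs from $-D_{j,k}$ by $\lesssim\delta$. Hence $\|q_j\|_2\lesssim\delta$. The product rule gives
\[
x\cdot\nabla G_{2m}-2mG_{2m}=\sum_{i+j=2m}(q_ig_j+g_iq_j),
\]
which has $L^2$ norm $\lesssim\delta$ by H\"older's inequality and (W4). Taking its kernel of order $2k$ and using (W2),
\[
\big\|b_{2k}\tr W_{2k+2}[G_{2m}]-(2m-2k)W_{2k}[G_{2m}]\big\|\lesssim\delta.
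\]
Since $c_{m,k+1}/c_{m,k}=b_{2k}/(2m-2k)$, multiplying by $c_{m,k}/(2m-2k)$ proves the partial trace bound.

\emph{Singular values.} Fix $1\le k\le m$. Expand each product $g_ig_j$ in $G_{2m}$ by (W3), with $X=W_a[g_i]$ and $X'=W_b[g_j]$. Only the contraction with $a+b-2c=2k$ contributes to $S_{m,k}$. Since $X$ and $X'$ are symmetric, $\Sym(X\otimes_cX')$ is an average over the at most $4^d$ choices of positions for the free modes of $X$. Thus $S_{m,k}$ is a linear combination, with coefficients $\lesssim1$, of at most $4^d(d+1)^3$ permuted tensors $X\otimes_cX'$.

Consider one such term. Its $k$ row modes consist of $s$ modes of $X$ and $k-s$ modes of $X'$, for some $s$. The tensor $X$ is within $d^2\delta$ of $\Delta_{i,a}$, whose TT-ranks are at most $2r$. As $X$ is symmetric, there is therefore an orthogonal projector $Q$ of rank at most $2r$, acting on these $s$ modes, with $\|X-QX\|\le d^2\delta$. Choose $Q'$ for $X'$ in the same way. The corresponding term $(QX)\otimes_c(Q'X')$ has its columns in $\ran(Q)\otimes\ran(Q')$, so its rank is at most $4r^2$. The inequality $\|Y\otimes_cY'\|\le\|Y\|\|Y'\|$ shows that it differs from the original term by $\lesssim\delta$. Summing over terms, $S_{m,k}$ is within $\lesssim\delta$ of a matrix of rank at most $R$.
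\end{proof}

\subsection{Proof of Theorem~\ref{thm:lift}}
\label{app:lift}

We first record what \textsc{Capture} preserves. Let $\|\widehat F-F\|_\op\le\eta$ and $P=\textsc{Capture}(\widehat F,\rho)$. By \eqref{eq:capture} and Weyl's inequality, $\|(I-P)F\|_\op\le2\sigma_{\rho+1}(F)+3\eta$. The absolute value of a matrix trace is at most the rank times the spectral norm, so
\begin{equation}\label{eq:keep}
\big|\ip IF-\ip PF\big|\le\operatorname{rank}(F)\,\big(2\sigma_{\rho+1}(F)+3\eta\big).
\end{equation}

\begin{proof}
Since $S_{m,k+1}$ is a symmetric tensor, $\ip{I}{F_k}=\ip{\Pi_k}{\tr S_{m,k+1}}$. As $\|\Pi_k\|\le\sqrt R$, Lemma~\ref{lem:chain} gives
\[
\big|\ip{I}{F_k}-\ip{\Pi_k}{S_{m,k}}\big|\lesssim\delta.
\]
The range of $F_k$ lies in $\ran(\Pi_k)\otimes V$, so its rank is at most $R\nu\lesssim1$. Compression does not increase singular values, so $\sigma_{R+1}(F_k)\lesssim\delta$. Moreover $\ip{\Pi_{k+1}}{F_k}=\ip{\Pi_{k+1}}{S_{m,k+1}}$. Applying \eqref{eq:keep} with $\eta\le\delta$, we obtain
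\[
\big|\ip{\Pi_{k+1}}{S_{m,k+1}}-\ip{\Pi_k}{S_{m,k}}\big|\lesssim\delta,
\]
uniformly in $k$. Sum over $k<m\le d$ and use $\ip{\Pi_0}{S_{m,0}}=\E G_{2m}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}}
\label{app:sep}

\begin{proof}
In each of three cases we find a score of absolute value $\gtrsim\delta$. Taking $C_2$ large then proves the theorem.

\emph{Case 1: a symmetry defect $D=A_{j,k}-\tau_iA_{j,k}$ has norm above $\delta$.} We have $\tau_iD=-D$, so $\ip{W_{j,k}}{D}=0$ and $\ip{A_{j,k}}{D}=\|D\|^2/2$. The candidate $D/\|D\|$ has score $-\|D\|/2$.

\emph{Case 2: a trace defect $D_{j,k}$ has norm above $\delta$.} Let $\bar D$ and $F$ be as in Algorithm~\ref{alg:tl}. By \eqref{eq:euler},
\[
b_k\ip IF-(j-k)\ip{\Delta_{j,k}}{\bar D}=-\|D_{j,k}\|.
\]
Both $b_k$ and $j-k$ are at most $d$. Hence either the score of $\bar D$ or the number $\ip IF$ has absolute value at least $\delta/(2d)$. Suppose the latter. The matrix $F$ has rank at most $2r$, because the last unfolding of $\Delta_{j,k+2}$ does. For $P=\textsc{Capture}(\widehat F,2r)$ and large $C_2$, \eqref{eq:keep} gives $|\ip PF|\ge\delta/(2d)-6r\eta\ge\delta/(4d)$. The candidate obtained from $\bar D\otimes P$ has score $\ip PF/\|P\|$, and $\|P\|\le\sqrt{2r}$.

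\emph{Case 3: all defects have norm at most $\delta$.} For large $C_1$, Lemma~\ref{lem:chain} gives
\[
\sum_j\|g_j\|_2^2=\|W-\Sym A\|^2\ge\eps^2/4.
\]
By \eqref{eq:interp}, some level $s$ then satisfies $\|\sum_ja_s^jg_j\|_2^2\gtrsim\eps^2$. Since $g_j(-x)=(-1)^jg_j(x)$, this squared norm equals $\sum_{m\le d}a_s^{2m}\E G_{2m}$. Hence $\E G_{2m}\gtrsim\eps^2$ for some $m$. For large $C_1$, Theorem~\ref{thm:lift} gives $\ip{\Pi_m}{S_{m,m}}\gtrsim\eps^2$.

Put $E_i=W_{i,i}-\Sym A_{i,i}$. Because $g_i$ has degree at most $i$, (W3) gives
\[
S_{m,m}=c_{m,m}\sum_{i+j=2m}\tbinom{2m}{i}^{1/2}\Sym(E_i\otimes E_j).
\]
Write each symmetrization as an average over the positions of the modes of $E_i$. We find $i,j\le d$ and a set $J$ of $i$ modes such that the contraction $Y$ of $\Pi_m$ with $E_i$ along $J$ satisfies $\ip{Y}{E_j}\gtrsim\eps^2$. Since $\|E_j\|\lesssim1$, we have $\|Y\|\gtrsim\eps^2$.

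Let $B_0$ be the contraction of $\Pi_m$ with independent standard Gaussian vectors $v_1,\dots,v_j$ along the modes outside $J$. Then $\ip{E_i}{B_0}=\ip{Y}{v_1\otimes\dots\otimes v_j}$. This variable has second moment $\|Y\|^2$, and its fourth moment is at most $9^d\|Y\|^4$ by (W4). Also $\E\|B_0\|^2=\|\Pi_m\|^2\le R$. The Paley--Zygmund and Markov inequalities give
\[
\Pr\big(\ip{E_i}{B_0}^2\ge\|Y\|^2/2\big)\ge9^{-d}/4,\qquad\Pr\big(\|B_0\|^2>8\cdot9^dR\big)\le9^{-d}/8.
\]
So each of the $L$ independent trials produces, with probability at least $9^{-d}/8$, a unit candidate $B$ with $|\ip{E_i}{B}|\gtrsim\eps^2$. Its score differs from $\ip{E_i}{B}$ by at most $\|E_i-\Delta_{i,i}\|\le d^2\delta$. For large $C_1$, the score therefore has absolute value at least $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Suppose that the subroutines succeed, and let $\Phi=\|W-A\|^2$. Consider an update along a candidate with score $c$ and estimate $\widehat c$. We have $|\widehat c-c|\le\gamma/4$ and $|\widehat c|\ge3\gamma/4$, so $|c|\ge\gamma/2$. Before rounding, $\Phi$ changes by
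\[
\widehat c^{\,2}-2\widehat cc=(\widehat c-c)^2-c^2\le-3\gamma^2/16.
\]
Candidates have TT-ranks $\lesssim1$ (Appendix~\ref{app:cost}), so Lemma~\ref{lem:round} applies, and rounding adds at most $4d\eta^2\le\gamma^2/16$. Each update thus lowers $\Phi$ by at least $\gamma^2/8$. Initially $\Phi=\|W\|^2$. By induction $\|A\|\le2\|W\|$ throughout, and there are at most $1+8\|W\|^2/\gamma^2\le(\Lambda/\eps)^{O(1)}$ rounds. When the algorithm stops, all scores have absolute value below $\gamma$. By Theorem~\ref{thm:sep}, we then have $\|W-A\|\le\eps$, unless the random contractions failed in that round. For large $C_3$, such failures have total probability at most $\beta/2$.

Every estimate uses a fresh batch of samples, except that the scores within one round share a batch. Each batch is independent of the tensors contracted against it, so Lemma~\ref{lem:est} applies conditionally on the past. There are $(\Lambda/\eps)^{O(1)}$ batches, and $(\Lambda/\eps)^{O(1)}\log(1/\beta)$ estimates and calls to \textsc{Capture}. Divide the remaining failure probability $\beta/2$ equally among these. The total number of samples is then $(\Lambda/\eps)^{O(1)}n\log(n/\beta)$, which is at most $N$ for large $C$. Hence no segment is exhausted.

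The kernel bound follows from $W_{j,j}=\sqrt{j!}\,T_j$. Since $\Sym$ is an orthogonal projection fixing $W$, we also have $\sum_j\|f_j-h_j\|_2^2=\|W-\Sym A\|^2\le\|W-A\|^2$. The operation count is proved next.
\end{proof}

\section{Detailed Computational Complexity Analysis}
\label{app:cost}

\emph{Tensor operations.} For tensor trains with ranks $\lesssim1$, sums, inner products, orthogonalization and contraction with vectors cost $\lesssim n$ operations \cite{oseledets}. Ranks add under sums and do not grow under contraction with vectors. A trace defect thus has ranks at most $2r$. Appending a projector of rank at most $2r$ preserves this bound.

The exchange $\tau_i$ changes only the $i$-th TT-rank. The new rank is at most $r^3$, because the fibers of each mode span at most $r^2$ dimensions. Merging the two cores and refactoring them by Gaussian elimination costs $\lesssim n^2$ operations.

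Since $\ran(\Pi_{k+1})\subseteq\ran(\Pi_k)\otimes\R^n$, an orthonormal basis $(U_\alpha)$ of $\ran(\Pi_m)$ is stored in $m$ cores with ranks at most $R$. Hence $\Pi_m=\sum_\alpha U_\alpha\otimes U_\alpha$ and its random contractions have TT-ranks at most $R^2$. All candidates therefore have TT-ranks $\lesssim1$.

\emph{Estimates.} Let $N'=(\Lambda/\eps)^{O(1)}n\log(n/\beta)$ bound the batch size. Computing all weights $\xi\psi$ for one estimate costs $\lesssim N'n$ operations. We store an estimated matrix through these weights and the vectors $z$, so multiplying it or its transpose by a vector also costs $\lesssim N'n$.

\emph{Capture.} If $\widehat F$ has side length at most $\rho$, return the identity. Otherwise draw a standard Gaussian matrix $\Omega$ with $\rho$ columns, and let $P$ project onto the range of $(\widehat F\widehat F^\top)^q\widehat F\Omega$. The power scheme bound of \cite[Section 9]{hmt} gives
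\[
\|(I-P)\widehat F\|_\op\le\big(1+\|\Omega_2\|_\op^2\|\Omega_1^{-1}\|_\op^2\big)^{1/(4q+2)}\sigma_{\rho+1}(\widehat F).
\]
Here $\Omega_1$ and $\Omega_2$ are the components of $\Omega$ along the leading $\rho$ right singular vectors and along the rest. Both are standard Gaussian matrices, and $\Omega_1$ is square. With probability at least $1-\beta'$, the expression in parentheses is $(n\Lambda/\beta')^{O(1)}$. Thus $q=O(\log(n\Lambda/\beta'))$ ensures \eqref{eq:capture}.

Each round consequently costs $(\Lambda/\eps)^{O(1)}N'n\log(n/\beta)$ operations. Multiplying by the number of rounds gives \eqref{eq:cost}.

\section{Proofs of the Lower Bounds}
\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:exp}}

\begin{proof}
Take $f_\pm(x)=\pm x_1^d/\sqrt{(2d-1)!!}$ and standard Gaussian noise. Both systems satisfy the assumptions with $r=1$. Since $\|f_+-f_-\|_2=2$, a successful estimator distinguishes them.

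Let $N_0$ be the record length, and put $\alpha=N_0\exp(-d/8)$. With probability at least $1-2\alpha$, all values $|u_1(t)|$ are at most $\sqrt d/2$. On this event $f_\pm^2\le(d/4)^d/d!\le\exp(-d/8)$ at every time. Given such inputs, the Kullback--Leibler divergence between the two output laws is at most $2\alpha$. By Pinsker's inequality, the total variation distance between the two experiments is at most $2\alpha+\sqrt\alpha$. It must be at least $\frac13$, so $\alpha=\Omega(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sq}}

The Gaussian case of the next lemma is essentially the existence of superorthogonal polynomials \cite{oko}. We give a proof that also covers the sphere.

\begin{lemma}\label{lem:flat}
For every $m_0$ there are an even $d$ and a constant $C_0$ with the following property. Let $t$ be either $x_1$ or $\sqrt n\,x_1/\|x\|$, with $n$ sufficiently large. Then there is an even polynomial $\varphi$, of degree at most $d$ and with coefficients bounded by $C_0$, such that $\Var\varphi(t)\ge\frac14$ and $\Cov(\varphi(t)^m,t^j)=0$ for all $1\le m,j\le m_0$.
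\end{lemma}

\begin{proof}
Odd $j$ are handled by symmetry. Let $p_j(t)=t^{2j}-(2j-1)!!$. For a pair of random variables $(t,c)$ and $\theta\in\R^{m_0\times m_0}$, set
\[
\psi_\theta=c+\sum_{m,j=1}^{m_0}\theta_{m,j}\,c^{m-1}p_j(t),\qquad\Psi_{m,j}=\Cov\big(\psi_\theta^m,p_j(t)\big).
\]
Both $\Psi$ and $\Var\psi_\theta$ are polynomials in $\theta$ and in a finite vector $\mu$ of joint moments of $(t,c)$.

Let $\mu_0$ be this vector when $t$ is standard Gaussian and $c$ is the cosine of an independent uniform angle. At $(\theta,\mu)=(0,\mu_0)$ we have $\Psi=0$ and $\Var\psi_\theta=\frac12$. The Jacobian of $\Psi$ in $\theta$ has entries $m\,\E[c^{m-1}p_j\cdot c^{m'-1}p_{j'}]$. Up to row scaling, it is the Gram matrix of linearly independent functions, so it is invertible. By the implicit function theorem, every $\mu$ in an open neighborhood of $\mu_0$ admits a solution of $\Psi=0$ with $\|\theta\|\le1$ and $\Var\psi_\theta\ge\frac14$.

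For Gaussian $t$, the joint moments of $(t,\cos\omega t)$ tend to $\mu_0$ as $\omega\to\infty$, by the Riemann--Lebesgue lemma. Fix $\omega$ for which they lie in the neighborhood. The Taylor polynomials of $\cos\omega t$ are dominated by $\cosh\omega t$. Hence one of them, say $P$, puts the moments of $(t,P(t))$ in the neighborhood too. The moments of $\sqrt n\,x_1/\|x\|$ converge to the Gaussian moments, so the same $P$ works on the sphere for large $n$. In either case take $\varphi=\psi_\theta$ with $c=P(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Apply Lemma~\ref{lem:flat} with $m_0=9\kappa$. Constants in this proof depend only on $\kappa$. For a unit vector $w$, define $f_w(x)=\varrho(x)\varphi(t_w)/n$, where
\[
\text{(a)}\quad t_w=\ip wx,\quad\varrho=1;\qquad\qquad\text{(b)}\quad t_w=\frac{\sqrt n\,\ip wx}{\|x\|},\quad\varrho=\Big(\frac{\|x\|^2}{n}\Big)^{d/2}.
\]
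The output power is $O(n^{-2})$. In (a), all kernels have rank at most one. In (b), write $\varphi(t)=\sum_i\varphi_it^{2i}$. Then $f_w$ is represented by
\[
\mathcal B=\frac1n\sum_{i=0}^{d/2}\varphi_i\,w^{\otimes2i}\otimes(I/n)^{\otimes(d/2-i)},
\]
whose TT-ranks are at most $(d/2+1)n\le dn$. An amplitude $a\le1$ only multiplies $\varrho$ by $a^d$, which does not affect the upper bounds below.

Random unit vectors provide a set $\mathcal W$ of size $\exp(\Omega(\sqrt n))$ with $|\ip w{w'}|\le n^{-1/4}$ for distinct members. For $1\le m\le m_0$, put $\chi_{m,w}=\varphi(t_w)^m-\E\varphi(t_w)^m$. By Lemma~\ref{lem:flat}, its expansion in the orthonormal polynomials of $t_w$ has coefficients $\alpha_k$ only for $m_0<k\le md$. The Hermite and Gegenbauer addition formulas give $\E[\chi_{m,w}\chi_{m,w'}]=\sum_k\alpha_k^2P_k(\ip w{w'})$. In (a), $P_k(s)=s^k$. In (b), $P_k(s)=\E(s+\mathrm{i}\sqrt{1-s^2}\,U)^k$, where $U$ is a coordinate of a uniform point on $S^{n-2}$. In both cases, distinct $w,w'\in\mathcal W$ satisfy
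\begin{equation}\label{eq:corr}
\E\chi_{m,w}^2=O(1),\qquad\big|\E[\chi_{m,w}\chi_{m,w'}]\big|=O(n^{-9\kappa/4}).
\end{equation}

Define a null experiment by replacing $t_w$ with a copy that is independent of $x$. Its law does not depend on $w$. Fix a query $q$, and let $Q(x,s)=\E_e\,q(x,s+e)$. Gaussian integration by parts gives $|\partial_s^mQ|\le\sqrt{m!}$. By Taylor's theorem in $s$, the expectation of $q$ under $f_w$ minus its null expectation is
\[
\sum_{m=1}^{m_0}\frac{n^{-m}}{m!}\,\E\big[\zeta_m\,\chi_{m,w}\big]+O(n^{-m_0-1}),\qquad\zeta_m=\varrho^m\,\partial_s^mQ(x,0),\qquad\|\zeta_m\|_2=O(1).
\]
If this difference exceeds $n^{-\kappa}$ in absolute value, then $|\E[\zeta_m\chi_{m,w}]|\ge n^{-\kappa}$ for some $m$, provided $n$ is large. Suppose that the latter holds for $b$ members of $\mathcal W$ and a fixed $m$. Summing with suitable signs and applying the Cauchy--Schwarz inequality and \eqref{eq:corr} gives
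\[
b^2n^{-2\kappa}\le O\big(b+b^2n^{-9\kappa/4}\big),
\]
so $b=O(n^{2\kappa})$. For each query, the null answer is therefore valid for all but $O(n^{2\kappa})$ members of $\mathcal W$.

Finally, at amplitude one, $\varrho$ is independent of $(t_w,t_{w'})$ and $\E\varrho^2\ge1$. Using \eqref{eq:corr} with $m=1$, we get $\|f_w-f_{w'}\|_2^2\ge(\frac12-o(1))/n^2$. No hypothesis is then within $1/(4n)$ of two of these systems. Let the oracle return the null answer whenever it is valid. For uniform $w\in\mathcal W$, an algorithm making $N_q$ queries succeeds with probability at most $(1+O(N_qn^{2\kappa}))/|\mathcal W|$. Success with probability $\frac23$ thus requires $N_q=\exp(\Omega(\sqrt n))$.
\end{proof}

\end{document}
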